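# COMPUTING INTERSECTIONS OF PLANE CURVES WITHOUT TRANSVERSALITY: UNIFORM ESTIMATES FOR THE SCHWARZIAN DOUGLAS-RACHFORD ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Douglas-Rachford algorithm with Schwarzian reflections is known to converge near a transversal intersection of two non-singular analytic plane curves. We treat all angles and orders of contact at once. Suppose the complexified curves have no non-real common point nearby. A random start within distance $r$ of an intersection then fails to converge locally to an intersection with probability $O(r/R)$, where $R$ is a radius on which both Schwarz functions are nearly affine. The constant depends only on a doubling ratio, and for algebraic curves only on the degree. We find the exact order of this probability when at least two intersections, counted with multiplicity, lie within distance $r/2$. If non-real common points are allowed, the upper bound holds for the event that neither order of the reflections converges to a real or complex common point. For two intersecting circles we prove convergence from every point off the line of centres.

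2020 *Mathematics Subject Classification.* 47J25, 47N40, 37F10.

*Key words and phrases.* Douglas-Rachford algorithm, Schwarzian reflection, tangential intersection, holomorphic vector field.

## 1. Introduction

Projection algorithms look for a common point of two sets while handling one set at a time. For convex sets, the algorithm of Douglas and Rachford [5] has a convergence theory going back to Lions and Mercier [10]. For smooth non-convex sets the standard local results [8, 15] assume transversality. We study a problem in which that assumption is dropped:

> *Find a common point of two analytic plane curves which may touch, or may cross several times at arbitrarily small angles.*

Identify $\mathbb R^2$ with $\mathbb C$ and write $D(z,r)$ for an open disc. Let $\mathcal G_f=\{f=0\}$ and $\mathcal G_g=\{g=0\}$ be analytic curves through $p$. Throughout, $\nabla f(p)$ and $\nabla g(p)$ are non-zero and the curves do not coincide near $p$.

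The *Schwarz function* $S_f$ is the holomorphic function near $p$ that equals $\bar z$ on $\mathcal G_f$, and $\mathcal R_f=\overline{S_f}$ is the *Schwarzian reflection* [3]. The two orders of reflection give two Douglas-Rachford operators,

$$T_+=\tfrac12(I+\mathcal R_g\mathcal R_f),\qquad T_-=\tfrac12(I+\mathcal R_f\mathcal R_g).\tag{1.1}$$

Lindstrom, Sims and Skerritt [9] introduced this scheme. Their main theorem says that, if the curves are transversal at $p$, the iterates converge linearly to $p$ from some neighbourhood of $p$. As far as we know, it is the only convergence theorem for (1.1). It does not apply at a tangency, and its neighbourhood shrinks to a point as a tangency is approached.

Call $R>0$ *admissible* if on $D(p,R)$ both Schwarz functions are holomorphic, both satisfy $|S''|\le 1/(10R)$, and each curve is the set where its Schwarz function equals $\bar z$. Every small $R$ is admissible. Put

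$$\Delta=S_f-S_g,\qquad m(r)=\max_{|z-p|\le r}|\Delta(z)|.$$

We shall see that the zeros of $\Delta$ near $p$ are the fixed points of $T_\pm$. An intersection with contact of order $k\ge0$ is a zero of multiplicity $k+1$. We call any other zero $q$ a *virtual intersection*. For polynomial $f$ and $g$ it gives the non-real solution $\big(\frac{q+s}{2},\frac{q-s}{2i}\big)$ of $f=g=0$, where $s=S_f(q)$.

**Example 1.1.** Let $f=y-\phi(x)$ and $g=y$. Then $S_g(z)=z$, and $S_f(z)=t-i\phi(t)$ where $z=t+i\phi(t)$. Hence

$$T_+=(I+i\phi)^{-1},\qquad \Delta(z)=-2i\phi(t).$$

The virtual intersections are the nearby non-real zeros of $\phi$. For $\phi(x)=x(x-s)$ with $s$ real there are none, and two crossings merge into a tangency as $s\to0$.

Given a radius $\rho$, let $B_\pm$ be the set of points of $D(p,\rho)$ whose iterates under $T_\pm$ leave $D(p,\rho)$ or fail to converge. Let $\mathbb P_r$ be normalised area on $D(p,r)$, and put

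$$Q(r)=\frac{m(r)/r}{m(\rho)/\rho}.$$

**Theorem 1.2.** *For each $M\ge1$ there are constants $0<c<1<C$, depending only on $M$, with the following property. Let $R$ be admissible, let $m(R/2)\le M\,m(R/4)$, and let $0<r\le\rho\le cR$.*

*(a) If $D(p,R)$ contains no virtual intersection, then for each sign*
$$\mathbb P_r(B_\pm)\le C\,Q(r).$$
*If in addition $\Delta$ has at least two zeros in $D(p,r/2)$, counted with multiplicity, then $\mathbb P_r(B_\pm)\ge c\,Q(r)$.*

*(b) With or without virtual intersections, $\mathbb P_r(B_+\cap B_-)\le C\,Q(r)$.*

*(c) If the curves are transversal at $p$ and $\Delta$ has no other zero in $D(p,r)$, then from every point of $D(p,cr)$ both iterations stay in $D(p,\rho)$ and converge to $p$.*

*(d) Let iterates $z_n\ne q$ of $T_+$ or $T_-$ converge to an intersection $q$ with $|q-p|\le\rho$. If the curves cross at $q$ at an angle $\theta\in(0,\pi/2]$, then $|z_{n+1}-q|/|z_n-q|\to\cos\theta$. If they are tangent at $q$, and as graphs over the common tangent they differ by $bx^{k+1}+O(x^{k+2})$ with $b\ne0$, then $|z_n-q|\sim(k|b|n)^{-1/k}$.*

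Every pair of curves satisfies the doubling hypothesis for some $M$. For algebraic curves $M$ can be taken to depend only on the degree (Section 4.2). The constants do not involve the angles or the distances between intersections.

**Corollary 1.3.** *In Theorem 1.2 take $\rho=cR$. There is $C'$, depending only on $M$, such that $\mathbb P_r(B_+\cap B_-)\le C'r/R$ for all $r\le\rho$. If $D(p,R)$ contains no virtual intersection, then $\mathbb P_r(B_\pm)\le C'r/R$ for each sign.*

**Corollary 1.4.** *Fix two curves with contact of order $k\ge1$ at $p$, and let $\rho$ be small. Then $\mathbb P_r(B_\pm)$ lies between two positive multiples of $(r/\rho)^k$ for $r\le\rho$, and from every point of $D(p,\rho)\setminus B_\pm$ the iterates of $T_\pm$ converge to $p$. From every point close enough to $p$, at least one of the two iterations converges to $p$.*

For one fixed tangency the qualitative picture is the Leau-Fatou flower [11, §10], and part (d) is the classical local calculation. The main work lies in the uniformity of (a)–(c).

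We borrow two ideas. Douglas-Rachford operators were treated as resolvents by Eckstein and Bertsekas [6]. The comparison of a near-identity holomorphic map with a flow is due to Douady, and was developed by Shishikura [16] and Oudkerk [13]. Our formula (2.6) is a relative of Buff's refinement of that comparison, described by Petersen and Zakeri [14]. Section 3 says more about earlier work.

## 2. Uniform local convergence of the Schwarzian Douglas-Rachford algorithm

Write $D_r=D(0,r)$, and $|E|$ for the area of $E$. The proof has four parts. We show that:

(i) when the angle at $p$ is small, $T_\pm$ are resolvents of a small holomorphic vector field;

(ii) outside certain cells around its zeros, trajectories of this field have bounded length and bounded turning;

(iii) the iterates follow these trajectories, and each cell traps at least one of the two iterations;

(iv) the escaping trajectories fill an area of the stated order.

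Part (i) reduces Theorem 1.2(a)–(c) to the next proposition, and parts (ii)–(iv) prove it.

**Proposition 2.1.** *For each $A\ge1$ there are $\varepsilon_0\in(0,1/10)$ and $c,C>0$ with the following property. Let $u$ be holomorphic on $D_{100}$, put $\mu(r)=\max_{|z|\le r}|u|$, and suppose*
$$u(0)=0,\qquad 0<\varepsilon:=\sup|u'|\le\varepsilon_0,\qquad \mu(1)\ge\varepsilon/A.$$
*Let $T_\pm=(I\mp u)^{-1}$ on $D_{50}$, define $B_\pm$ with respect to $D_2$, and let $0<r\le2$.*

*(a) If $\operatorname{Re}u'=0$ at every zero of $u$, then $|B_\pm\cap D_r|\le Cr\mu(r)/\varepsilon$. If in addition $u$ has at least two zeros in $D_{r/2}$, counted with multiplicity, then $|B_\pm\cap D_r|\ge cr\mu(r)/\varepsilon$.*

*(b) In all cases $|B_+\cap B_-\cap D_r|\le Cr\mu(r)/\varepsilon$.*

*(c) If $u'(0)\in i\mathbb R\setminus\{0\}$ and $u$ has no other zero in $D_r$, then from $D_{cr}$ both iterations stay in $D_2$ and converge to $0$.*

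### Proof of (i)

Translate and rescale so that $p=0$ and $\rho=2$. Since $R\ge2/c$, we may assume that $R$ is as large as we wish in terms of $M$. Take $\varepsilon_0$ from Proposition 2.1 with $A=3M^9$.

Each Schwarz function has $|S'(0)|=1$ and $|S'-S'(0)|\le1/10$ on $D_R$. It therefore changes distances by a factor between $0.9$ and $1.1$. By the identity theorem, $\mathcal R_f^2=\mathcal R_g^2=I$ on $D_{0.9R}$.

The maps $h=\mathcal R_g\mathcal R_f$ and $v=T_+-I=(h-I)/2$ are holomorphic on $D_{3R/4}$. There $\Delta=S_g\circ h-S_g$, so

$$|v|\le|\Delta|\le3|v|.\tag{2.1}$$

The chain rule gives $|T_\pm''|\le1/R$. If $\theta$ is the oriented angle between the curves at $0$, then $h'(0)=e^{2i\theta}$. Thus $|T_\pm'(0)|=|\cos\theta|$ and $|v'(0)|=|\sin\theta|$.

Suppose $|\sin\theta|\ge\varepsilon_0/4$. For large $R$ both operators are contractions of $\overline{D}_2$. The only zero of $\Delta$ there is the simple zero $0$, and (a)–(c) are immediate.

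Otherwise, for large $R$, we have $|v'|\le\varepsilon_0/2$ on $D_{200}$. Then $T_+$ is univalent on $D_{200}$ and its image contains $D_{100}$. Define $u=v\circ T_+^{-1}$ on $D_{100}$. If $t=T_+z$, then

$$t-u(t)=z,\qquad t+u(t)=h(z),\qquad T_-(h(z))=t.$$

Hence $T_\pm=(I\mp u)^{-1}$ on $D_{50}$.

Since $u'\circ T_+=v'/(1+v')$, we have $\varepsilon\le2\sup_{D_{200}}|v'|\le\varepsilon_0$. Cauchy's estimate and (2.1) also give $\varepsilon\le m(256)$. Again by (2.1),

$$m(r/2)/3\le\mu(r)\le m(2r)\qquad(r\le50).$$

By Hadamard's three circles theorem $m(2r)/m(r)$ is non-decreasing, so it is at most $M$ for $r\le R/4$. It follows that $\varepsilon/(3M^9)\le\mu(1)\le\varepsilon$. It also follows that $\mu(r)/(r\varepsilon)$ and $Q(r)$ agree up to factors depending only on $M$.

Finally, at a real intersection $q$ we have $|h'(q)|=1$, so $u'(q)=(h'(q)-1)/(h'(q)+1)$ is purely imaginary. Thus Proposition 2.1 implies Theorem 1.2(a)–(c). ∎

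### Proof of (ii)

Until the end of (iv), all constants, including those in $O(\cdot)$ and $\asymp$, depend only on $A$. We use one small constant $\eta\le1/20$, and we choose $\varepsilon_0$ last.

Let $q_1=0,q_2,\dots,q_N$ be the zeros of $u$ in $D_{20}$, listed with multiplicity. We have $|u|\le100\varepsilon$ everywhere and $|u(z^*)|\ge\varepsilon/A$ at some $z^*\in\overline D_1$. Jensen's formula therefore gives $N\le C$. Write

$$u(z)=\varepsilon\,U(z)\prod_{j=1}^N(z-q_j).\tag{2.2}$$

The maximum principle on $D_{30}$ gives $|U|\le100$, and $|U(z^*)|\ge c$. Harnack's inequality for $\log(200/|U|)$ shows that $|U|\asymp1$ on $D_{15}$. Hence $|U'/U|\le C$ on $D_{12}$.

For $z\in D_6$ with $u(z)\neq0$ put

$$\delta(z)=\min_j|z-q_j|\le|z|,\qquad\sigma(z)=|u(z)|/\delta(z)\le\varepsilon.$$

On $D(z,\delta(z)/2)$, formula (2.2) gives $|u'/u|\le C/\delta(z)$, so $|u|\asymp|u(z)|$ and $\sigma\asymp\sigma(z)$. By Cauchy's estimates,

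$$|u'|\le C\sigma(z),\qquad|uu''|\le C\sigma(z)^2\qquad\text{on }D(z,\delta(z)/4).\tag{2.3}$$

**Cycles and cells.** A *cycle* is a non-constant periodic solution in $D_6$ of $\Gamma'=\omega u(\Gamma)$, for some constant $\omega$ with $|\omega|=1$. We orient it anticlockwise, and call the closed region it bounds its *cell*. The following facts are standard; compare [14, §§2.4–2.5].

By the theorem of turning tangents and the argument principle, a cell contains exactly one zero $q$ of $u$, and $\alpha=u'(q)\ne0$. If $L$ is the period, then $\omega L=\oint dz/u=2\pi i/\alpha$. Therefore

$$L=2\pi/|\alpha|,\qquad\operatorname{Im}\bar\omega=-\operatorname{Re}\alpha/|\alpha|.\tag{2.4}$$

As $u=\bar\omega\,\Gamma'$ on the cycle, $u$ points strictly out of the cell when $\operatorname{Re}\alpha>0$. Distinct cycles are disjoint: tangency is excluded by uniqueness of solutions, and transversal crossings would all be in the same direction.

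Put $d_j=\min\{1,\min_{k\ne j}|q_k-q_j|\}$ and $V_j=D(q_j,\eta d_j)$. This disc is empty at a multiple zero. Suppose $V_j$ meets $D_5$. With $q=q_j$ and $\alpha=u'(q)$, define

$$\zeta(z)=(z-q)\exp\int_q^z\Big(\frac{\alpha}{u(\xi)}-\frac1{\xi-q}\Big)d\xi,\qquad\text{so that}\quad\zeta'u=\alpha\zeta.$$

By (2.2) the integrand is $O(1/d_j)$ on $D(q,d_j/2)$. For small $\eta$ we thus have $|\zeta'-1|\le1/10$ on $D(q,4\eta d_j)$. The level curves $|\zeta|=s$ with $0<s\le2\eta d_j$ are cycles, which we call *small*. Together with $q$ they fill a cell that contains $V_j$ and lies in $D(q,3\eta d_j)$.

For $a\in[1/2,4]$ let $\Omega_a$ be the union of all cells contained in $D_{a+1/2}$. A *free arc* is a non-stationary solution $\gamma:J\to\overline D_a$ of $\gamma'=u(\gamma)$ that avoids $\Omega_a$ at all interior points of the interval $J$.

**Lemma 2.2.** *Let $\gamma$ be a free arc, or one period of a cycle in $D_5$. Then:*

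1. *for all $j$ and $s>0$, the part of $\gamma$ in $D(q_j,s)$ has length at most $Cs$;*
2. *$\int\sigma(\gamma(t))^2dt\le C\varepsilon$;*
3. *any two values of a continuous branch of $\arg u(\gamma(t))$ differ by at most $C$.*

*Proof.* On a small cycle, $\zeta$ runs once round a circle in time $2\pi/|\alpha|$, while $u=\alpha\zeta/\zeta'$ and $\sigma\asymp|\alpha|\le\varepsilon$. All three claims follow. In the other cases $\gamma$ avoids every $V_j$, unless it is a single point. Put $\omega=1$ for a free arc.

(1) Fix $z$ on $\gamma$. For small $\eta$ we have $|u(z)/u-1|\le1/10$ on $D(z,\eta\delta(z))$, so $w=\int_z d\xi/(\omega u)$ is univalent there. Consider the box

$$|\operatorname{Re}w|,\ |\operatorname{Im}w|\le\eta/(2\sigma(z)).$$

It contains $D(z,\eta\delta(z)/3)$. Its horizontal segments are pieces of trajectories, each of Euclidean length at most $2\eta\delta(z)$. We claim that $\gamma$ meets at most three of them.

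A periodic orbit in the plane meets a transversal segment at most once, so the claim holds for cycles. A free arc is injective, since otherwise it would contain a cycle. Suppose it meets four segments. It then traverses two of them completely at interior times. So it crosses the midline $\operatorname{Re}w=0$ at two consecutive interior times $t_1<t_2$.

The arc $\gamma[t_1,t_2]$ and the piece of midline joining its ends form a Jordan curve $K\subset D_{a+1/2}$. The tangent has direction $u$ on the first side and $\pm iu$ on the second, and the two exterior angles cancel. Hence $K$ encloses exactly one zero $q$, which is simple. The formula for $\zeta$ defines a holomorphic function on a neighbourhood of the closed region bounded by $K$.

The integrals of $dz/u$ along the two sides are $\tau=t_2-t_1$ and $is$, with $s\neq0$ real, and $\alpha(\tau+is)=\pm2\pi i$. On each side $\log\zeta$ moves along a straight segment. The increments of $\arg\zeta$ are

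$$\pm\frac{2\pi\tau^2}{\tau^2+s^2}\qquad\text{and}\qquad\pm\frac{2\pi s^2}{\tau^2+s^2},$$

with the same sign. So $\arg\zeta$ is strictly monotone on $K$ with total change $\pm2\pi$, and $\zeta$ is injective on $K$. By the argument principle, $\zeta$ maps the closed region bounded by $K$ bijectively onto the one bounded by $\zeta(K)$.

The minimum of $|\zeta|$ on $K$ is attained at a corner. The circle about $0$ with that radius therefore pulls back to a cycle in $D_{a+1/2}$ through $\gamma(t_1)$ or $\gamma(t_2)$. This is impossible for a free arc, and the claim follows.

Thus $\gamma$ has length at most $C\delta(z)$ in $D(z,\eta\delta(z)/3)$. For each $j$ and $s$, the points of $\gamma$ with $\delta(z)=|z-q_j|\in(s/2,s]$ are covered by at most $C$ such discs. Summing over $j$ and over dyadic scales shows that $\gamma\cap\{\delta\le s\}$ has length at most $Cs$. This proves (1), and shows that the total length is at most $C$.

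(2) Let $q_j$ be a zero nearest to a point $z$ of $\gamma$. As $z\notin V_j$, we have $d_j\le\delta(z)/\eta$. If $d_j<1$, a second factor in (2.2) is $O(\delta(z))$. If $d_j=1$, then $\delta(z)\ge\eta$. In both cases $\sigma(z)\le C\varepsilon\delta(z)$. Hence

$$\int\sigma^2dt=\int_\gamma\frac{\sigma}{\delta}\,|dz|\le C\varepsilon.$$

(3) By (2.2) it suffices to bound the change of $\arg(z-q)$ on a compact subarc, for each $q=q_j$. Call a radius $s$ *regular* if $s<\eta$ and no $|q_k-q|$ lies in $[\eta s,s/\eta]$. Let $Y$ be the set of $z\in D_5$ for which $|z-q|$ is within a factor $2$ of an irregular radius. At most $C$ dyadic annuli about $q$ cover $Y$, so (1) gives

$$\int_{\gamma\cap Y}\frac{|dz|}{|z-q|}\le C.$$

Consider a maximal annulus of regular radii that meets $\gamma$, and let $\nu$ be the number of zeros it surrounds. For small $\eta$, (2.2) gives $u=b_0(z-q)^\nu(1+E)$ on this annulus, with $b_0\ne0$ constant and $|E|\le1/10$. If $\nu=1$ the annulus lies in $V_j$, which $\gamma$ avoids. So $\nu\ge2$, and

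$$\frac d{dt}\arg(\gamma-q)=\operatorname{Im}\big(\omega b_0(\gamma-q)^{\nu-1}(1+E)\big)$$

is positive on one radial segment of the annulus and negative on another. The argument therefore changes by at most $2\pi$ during any one visit to the annulus.

A visit that is neither contained in $Y$ nor the whole subarc contributes at least $\log2$ to the integral above. So at most $C$ visits are not contained in $Y$. The same integral bounds the change of argument at all remaining times. ∎

### Proof of (iii)

Put $\ell=1/(100\varepsilon)$. By the choice of $\varepsilon_0$, this exceeds any given constant.

Let $\gamma:J\to D_5$ be a non-stationary solution of $\gamma'=\omega u(\gamma)$. Since $(\log u\circ\gamma)'=\omega u'(\gamma)$ has modulus at most $\varepsilon$, the solution continues holomorphically to the complex times $w$ with $\operatorname{dist}(w,J)<5\ell$. For $t\in J$ and $|w-t|<5\ell$,

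$$\Big|\log\frac{u(\gamma(w))}{u(\gamma(t))}\Big|\le\frac1{20},\qquad|\gamma(w)-\gamma(t)|\le\frac{\delta(\gamma(t))}{15}\le\frac13.\tag{2.5}$$

In particular $\sigma(\gamma(w))\asymp\sigma(\gamma(t))$. Let $\Theta$ be a continuous branch of $\arg u\circ\gamma$ on this domain.

Let $z\in D_6$ with $u(z)\neq0$, and let $z^+=T_+z$. Then $z^+-z=u(z^+)$, so $|z^+-z|\le2|u(z)|<\delta(z)/4$. By (2.3), at $\xi=z^+-su(z^+)$ with $0\le s\le1$,

$$u(\xi)/u(z^+)=1-su'(z^+)+O(\sigma(z)^2).$$

Integrating along the segment $[z,z^+]$ gives $\int|d\xi/u|\le2$ and

$$\int_z^{z^+}\frac{d\xi}{u}=1+\frac12\log\frac{u(z^+)}{u(z)}+O(\sigma(z)^2).$$

Suppose $z=\gamma(w)$ with $\operatorname{dist}(w,J)\le4\ell$. The segment then lifts through $\gamma$, and $z^+=\gamma(w^+)$ where

$$\omega(w^+-w)=\tau+\frac i2\big(\Theta(w^+)-\Theta(w)\big)+O(\sigma(z)^2).\tag{2.6}$$

Here $\tau=1+O(\varepsilon)$ is real, and the whole right side is $1+O(\varepsilon)$. The middle term telescopes along an orbit, and Lemma 2.2 controls both its sum and the sum of the errors.

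**Lemma 2.3.** *Let $\gamma$ be a free arc on $[0,t^*]$, or on $[0,\infty)$ with $t^*=\infty$, and let $|w_0|\le\ell$. Then $T_+^n\gamma(w_0)=\gamma(w_n)$, where*
$$|\operatorname{Im}(w_n-w_0)|\le C,\qquad\tfrac12\le\operatorname{Re}(w_n-w_{n-1})\le2,$$
*up to and including the first $n$ with $\operatorname{Re}w_n\ge t^*$. If $t^*<\infty$, then $|w_n-t^*|\le|w_0|+C$ for that $n$.*

*Proof.* Suppose that $|\operatorname{Im}w_j|\le2\ell$ and $\operatorname{Re}w_j<t^*$ for all $j<n$. Then (2.6) defines $w_n$ and gives the bounds on real parts.

If $\operatorname{Re}w_j\in[0,t^*-\frac12]$, then by (2.5) the number $\sigma(\gamma(w_j))^2$ is at most $C$ times the integral of $\sigma(\gamma)^2$ over $[\operatorname{Re}w_j,\operatorname{Re}w_j+\frac12]$. These intervals do not overlap. There are at most $2\ell+3$ other indices, and each contributes at most $\varepsilon^2$. Lemma 2.2(2) now gives $\sum_{j<n}\sigma(\gamma(w_j))^2\le C\varepsilon$.

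Summing imaginary parts in (2.6), and using Lemma 2.2(3) and (2.5), we get $|\operatorname{Im}(w_n-w_0)|\le C\le\ell$. This completes the induction. The last assertion follows from the bounds just proved. ∎

**Lemma 2.4.** *Let $\Gamma\subset D_{a+1/2}$ be a cycle whose zero $q$ has $\operatorname{Re}u'(q)\le0$. Start from a point of its cell, or from a point $\Gamma(w)$ with $|\operatorname{Im}w|<\ell$. Then the iterates of $T_+$ stay in $D_{a+1}$ and converge to $q$.*

*Proof.* For $|s|<5\ell$ the curve $\Gamma_s=\Gamma(\cdot+is)$ has period $L$, lies in $D_{a+1}$ by (2.5), and winds once round $q$. So it is a cycle; let $G_s$ be its cell. The field $i\omega u$ points strictly into each $G_s$, so $G_{s'}\subset\operatorname{int}G_s$ when $s'>s$.

We claim that an orbit $(z_n)$ starting in $G_{-\ell}$ stays in $G_{-3\ell}$. If not, let $z_k$ be its first point outside $G_{-3\ell}$, and let $z_j$ be the last earlier point in $G_{-\ell}$. The segment $[z_j,z_{j+1}]$ meets $\Gamma_{-\ell}$, so $z_j=\Gamma(w_j)$ with $|\operatorname{Im}w_j+\ell|\le2$. By (2.6) and the nesting of the cells, the following points lift to $w_{j+1},\dots,w_k$, with $-3\ell\le\operatorname{Im}w_n<-\ell$ for $j<n<k$ and $\operatorname{Im}w_k<-3\ell$. Thus

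$$\operatorname{Im}(w_k-w_j)<2-2\ell.\tag{2.7}$$

Write $\bar\omega=e^{i\psi}$. By (2.4), $\sin\psi\ge0$. Each step equals $e^{i\psi}+O(\varepsilon)$, so (2.7) forces $\sin\psi<1/2$. Then $\operatorname{Re}w_n$ moves in the direction of $\cos\psi$, by at least $1/2$ at each step.

Let $\lambda=|\operatorname{Re}(w_k-w_j)|/L$ be the number of turns made. Lemma 2.2, (2.5) and the identity $\Theta(t+L)=\Theta(t)+2\pi$ give

$$\sum_{n=j}^{k-1}\sigma(z_n)^2\le C\varepsilon(\lambda+1),\qquad\Theta(w_k)-\Theta(w_j)=2\pi\lambda\operatorname{sgn}(\cos\psi)+O(1).$$

Multiply (2.6) by $e^{i\psi}$, take imaginary parts and sum. The terms $\tau\sin\psi$ are non-negative, so

$$\operatorname{Im}(w_k-w_j)\ge(\pi|\cos\psi|-C\varepsilon)\lambda-C\ge-C.$$

This contradicts (2.7) and proves the claim.

The maps $T_+^n$ are therefore uniformly bounded on the domain $\operatorname{int}G_{-\ell}$. They converge to $q$ near $q$, because $|T_+'(q)|=1/|1-u'(q)|<1$. By Vitali's theorem they converge to $q$ on the whole domain. ∎

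The first paragraph of this proof does not use the sign of $\operatorname{Re}u'(q)$. It shows that any cell in $D_{a+1/2}$ lies in the interior of another such cell, so $\Omega_a$ is open. Let $X_a$ be the set of $z\in D_a\setminus\Omega_a$ whose forward trajectory under $u$ reaches the circle $|z|=a$ without meeting $\Omega_a$ earlier.

**Lemma 2.5.** *Every $z\in D_a$ satisfies at least one of the following:*

1. *its iterates under $T_+$ stay in $D_{a+1}$ and converge;*
2. *it lies in a cell whose zero has $\operatorname{Re}u'>0$, and its iterates under $T_-$ stay in $D_{a+1}$ and converge;*
3. *it lies in $X_a$.*

*Proof.* Zeros of $u$ satisfy (1). If $z\in\Omega_a$, apply Lemma 2.4 to $u$ or to $-u$. Otherwise let $\gamma$ be the trajectory with $\gamma(0)=z$, and let $t^*$ be the supremum of the $t$ with $\gamma[0,t]\subset D_a\setminus\Omega_a$. Apply Lemma 2.3 with $w_0=0$. The iterates it describes lie in $D_{a+1}$ by (2.5).

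If $t^*=\infty$, then $\gamma$ has finite length and so converges, necessarily to a zero of $u$. By (2.5), $|\gamma(w_n)-\gamma(\operatorname{Re}w_n)|\to0$, and (1) holds.

If $t^*<\infty$ and $|\gamma(t^*)|=a$, then (3) holds.

In the remaining case $\gamma$ enters some cell in $D_{a+1/2}$ from outside, at a time $t'\in[t^*,t^*+1]$. So $u$ does not point strictly out of that cell, and its zero has $\operatorname{Re}u'\le0$. Parametrise its cycle with $\Gamma(0)=\gamma(t')$. Lemma 2.3 provides an iterate

$$\gamma(w_n)=\Gamma\big(\bar\omega(w_n-t')\big),\qquad|w_n-t'|\le C<\ell.$$

Lemma 2.4 now gives (1). ∎

### Proof of (iv)

The hypotheses of Proposition 2.1 are unchanged when $u$ is replaced by $-u$, which exchanges $T_+$ and $T_-$. In (a) and (c) it therefore suffices to treat $T_+$.

**Upper bounds.** By (2.2), $\mu(1/2)\ge c\varepsilon$, so the upper bounds are trivial for $r>1/2$. Let $r\le1/2$. Choose $a\in[1/2,1]$ at distance at least $1/(8N)$ from every $|q_j|$. Then $|u|\ge c\varepsilon$ on $|z|=a$.

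By Lemma 2.5, $B_+\cap B_-\cap D_r\subset X_a$. Under the hypothesis of (a), alternative (2) of that lemma cannot occur, so $B_+\cap D_r\subset X_a$.

Let $\Phi_t$ be the flow of $u$. The set $X_a$ is the image, under $(\xi,t)\mapsto\Phi_{-t}(\xi)$, of the Borel set of pairs with $|\xi|=a$, $t>0$, and $\Phi_{-s}(\xi)\in D_a\setminus\Omega_a$ for $0<s\le t$. For fixed $\xi$ these times describe a free arc $\gamma_\xi$, possibly empty.

Since $\Phi_{-t}'(\xi)=u(\Phi_{-t}\xi)/u(\xi)$, the Jacobian of this map is at most $|u(\Phi_{-t}\xi)|^2/|u(\xi)|$. Lemma 2.2(1) gives

$$|X_a\cap D_r|\le\int_{|\xi|=a}\frac{|d\xi|}{|u(\xi)|}\int_{\gamma_\xi\cap D_r}|u|\,|dz|\le\frac{C\,r\,\mu(r)}{\varepsilon}.$$

This proves (b) and the upper bound in (a).

**Lower bound.** Assume both hypotheses of (a), and let $r/2<s<r$. We first show that some point of the circle $|z|=s$ has an iterate outside $D_5$. If not, induction and the maximum principle give $|T_+^n|\le5$ on $D_s$ for all $n$. There are two cases.

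- If $u'(0)\ne0$, then $0$ is attracting, and $T_+^n\to0$ on $D_s$ by Vitali's theorem. But $D_s$ contains a second fixed point.
- If $u'(0)=0$, then $T_+z=z+\beta z^{k+1}+\cdots$ with $\beta\ne0$ and $k\ge1$. So $T_+^nz=z+n\beta z^{k+1}+\cdots$, contrary to Cauchy's estimate.

Let $z$ be such a point. Lemma 2.5 with $a=4$ shows that $z\in X_4$. Let $\gamma$ be the free arc from $z$ to the circle of radius $4$. By Lemma 2.3 and (2.5), every point $\gamma(w_0)$ with $|w_0|\le\ell$ has an iterate outside $D_3$.

By (2.5) and Rouché's theorem, these points cover $D(z,\ell|u(z)|/2)$. Since $\ell|u(z)|\le s/100$, the set $B_+$ contains an arc of the circle of radius $s$ with length $\ell|u(z)|$.

The $s\in(r/2,r)$ at distance at least $r/(8N)$ from every $|q_j|$ form a set of measure at least $r/4$. For such $s$, and any $\xi\in\overline D_r$, we have $|\xi-q_j|\le(1+16N)|z-q_j|$ for all $j$. So $|u(z)|\ge c\mu(r)$ by (2.2). Integrating in $s$ gives $|B_+\cap D_r|\ge cr\mu(r)/\varepsilon$.

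**Part (c).** Here $d_1\ge r/2$, so $D_{\eta r/2}\subset V_1$ lies in the cell of a small cycle about $0$. Apply Lemma 2.4 with $a=1$.

This proves Proposition 2.1, and with it Theorem 1.2(a)–(c). ∎

### The rates and the corollaries

*Proof of Theorem 1.2(d).* At a crossing, $T_\pm$ is holomorphic with $|T_\pm'(q)|=\cos\theta$. This gives the first claim.

At a tangency, use a rigid motion to put $q=0$ and to make the curves graphs of $\phi_f$ and $\phi_g$, tangent to the real axis, with $\phi_g-\phi_f=bx^{k+1}+\cdots$. For small real $t$ let $z=t+i\phi_f(t)$ and $z'=t+i\phi_g(t)$. As $S_g'(0)=1$,

$$\Delta(z)=\bar z-\overline{z'}-(z-z')(1+o(1))=2ib\,t^{k+1}(1+o(1)).$$

The identity $\Delta=S_g\circ h-S_g$, and its counterpart with $f$ and $g$ exchanged, now give $T_\pm z=z\pm ibz^{k+1}+O(z^{k+2})$. In the usual Leau-Fatou variable $W=i/(kbz^k)$ this reads

$$W(T_\pm z)=W(z)\pm1+O(|z|).\tag{2.8}$$

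Hence $W(z_n)/n\to\pm1$, which is the second claim. ∎

*Proof of Corollary 1.3.* We may assume $r'=r/c<\rho$, since otherwise the bounds are trivial. If $\Delta$ has only one zero in $D(p,r')$, counted with multiplicity, then (c) shows that $B_\pm$ miss $D(p,r)$. Otherwise, dividing $\Delta$ by two Blaschke factors of $D(p,\rho)$ gives $Q(r)\le(r+r')/\rho$. Now apply (a) and (b). ∎

*Proof of Corollary 1.4.* Take $R$ so small that $p$ is the only zero of $\Delta$ in $D(p,R)$. Its multiplicity is $k+1\ge2$, so $Q(r)$ is comparable to $(r/\rho)^k$ and both bounds in (a) apply. The only possible limit is $p$.

For the last claim, use the coordinates of (2.8) and choose the sign with $\pm\operatorname{Re}W(z_0)\ge0$. If $z_0\neq0$ is small, induction gives

$$|W(z_n)-W(z_0)\mp n|\le n/4,\qquad|W(z_n)|\ge\tfrac34\max\{|W(z_0)|,n\}.$$

So $z_n\to0$. ∎

## 3. Other approaches to the problem

The proof in [9] linearises at $p$ and applies Perron's theorem. At a small angle $\theta$, the linear part contracts by about $1-\theta^2/2$ and the remainder is $O(|z-p|^2/R)$. Comparing the two gives a radius of convergence of order $\theta^2R$.

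Theorem 1.2(c) improves this. We have $|\Delta'(p)|=2\sin\theta$ and $|\Delta''|\le1/(5R)$, so $\Delta$ has no other zero in $D(p,R\sin\theta)$. The iterates therefore converge to $p$ from all of $D(p,c^2R\sin\theta)$. The family $\phi(x)=x(x-s)$ in Example 1.1 shows that the order $\theta R$ is best possible, because a second fixed point lies at that distance.

With Euclidean reflections, Hesse and Luke [8] and Phan [15] prove local linear convergence under regularity and transversality assumptions. Dao and Tam [2] treat a graph and a hyperplane using a Lyapunov function. Other algorithms have also been analysed. Noll and Rondepierre [12] allow tangencies for alternating projections. Dizon, Hogan and Lindstrom [4] study circumcentered reflections for a curve and a line, including multiple roots. Collard and Lindstrom [1] prove quadratic convergence of an extrapolated method at a non-tangential intersection of a curve and a line. These results do not concern (1.1), and we make no claim that (1.1) is the faster method.

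In holomorphic dynamics the closest work is on perturbed parabolic points [13, 14, 16]. Petersen and Zakeri [14] confine lifted orbits to narrow cones, and deduce convergence of invariant curves when the multipliers approach $1$ non-tangentially. They also announce work on confinement to strips, under conditions on the multipliers. At real crossings our multipliers are $e^{\pm i\theta}\cos\theta$, which approach $1$ tangentially, and our fixed points may cluster at many different scales. Lemmas 2.2–2.4 provide the control needed in that setting.

## 4. Test scenarios

We return to the three kinds of problem that were explored numerically in [9].

**4.1. Two circles.** Here the reflections are inversions, and the local result extends to a global one.

**Proposition 4.1.** *Let two distinct circles meet, and let $\Lambda$ be the line through their centres. From every point off $\Lambda$, the iterates of $T_\pm$ converge to the nearest intersection. If there are two intersections, no starting point on $\Lambda$ leads to either.*

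*Proof.* Let $H$ be an open half-plane bounded by $\Lambda$, and let $p$ be the intersection in $\overline H$. Both inversions preserve $H$, and $H$ is convex. So $T_\pm$ is a holomorphic self-map of $H$.

The iterates converge to $p$ on a non-empty open subset of $H$. This follows from Theorem 1.2(c) at a crossing. At a tangency it follows from the proof of Corollary 1.4: there $k=1$, $\Lambda$ is the imaginary axis, and the region $\pm\operatorname{Re}W>0$ is a half-plane bounded by the real axis. Map $H$ onto a disc and apply Vitali's theorem to get convergence on all of $H$.

Finally, an orbit starting on $\Lambda$ stays on $\Lambda$ for as long as it is defined. ∎

This accounts for the convergence of the Schwarzian scheme from all four starting points in [9, §4.1], including the one from which the Euclidean scheme appeared to approach a cycle.

**4.2. Ellipses, lines and other algebraic curves.** We use Cartwright's theorem [7, Chapter 2]. If $\sum a_nz^n$ is holomorphic in the unit disc and takes no value more than $\nu$ times, then its modulus on $|z|=s<1$ is at most $K(\nu)(1-s)^{-2\nu}\max_{n\le\nu}|a_n|$, where $K(\nu)$ depends only on $\nu$.

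**Proposition 4.2.** *If $f$ and $g$ are polynomials of degree at most $d$, then $m(R/2)\le M(d)\,m(R/4)$ for every admissible $R$, where $M(d)$ depends only on $d$.*

*Proof.* Substitute $x=(z+s)/2$ and $y=(z-s)/(2i)$ in $f$ and $g$. By the identity theorem, the resulting polynomials have irreducible factors $F$ and $G$ with $F(z,S_f(z))\equiv0$ and $G(z,S_g(z))\equiv0$.

Each solution of $\Delta(z)=\kappa$ gives a common zero of $F(z,s)$ and $G(z,s-\kappa)$. By Bézout's theorem there are at most $d^2$ of these, unless the two polynomials are proportional. If that happened for two values of $\kappa$, then $G$ would be periodic in $s$. It would then be independent of $s$, which contradicts $G(z,S_g(z))\equiv0$.

So $\Delta$ takes all values but at most one no more than $\nu=d^2$ times. By Rouché's theorem the bound holds for every value, with multiplicity. Apply Cartwright's theorem to $\Delta(p+Rz)$ with $s=1/2$. As $|a_n|\le4^nm(R/4)$, we may take $M(d)=16^\nu K(\nu)$. ∎

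In particular, for an ellipse and a line the constants in Theorem 1.2 and Corollary 1.3 are absolute.

**4.3. Finding a zero of a polynomial.** Let $\phi(x)=\beta\prod_{j=1}^N(x-x_j)$, where $N\ge2$, $\beta\ne0$ is real, $x_1=0$ and all $x_j\in[-r,r]$. Repeated and clustered roots are allowed. Use the branch of $T_+=(I+i\phi)^{-1}$ that fixes $0$.

**Proposition 4.3.** *There are $c_N,C_N>0$, depending only on $N$, such that if $|\beta|r^{N-1}\le c_N$, then the iterates of $T_+$ converge to a root of $\phi$ from all of $D_r$ except a proportion at most $C_N|\beta|r^{N-1}$.*

*Proof.* Put $A=N\cdot101^{N-1}$ and $c_N=\varepsilon_0(A)/A$. Define $\lambda\ge r$ by $|\beta|\lambda^{N-1}=c_N$. The field $u(z)=-i\phi(\lambda z)/\lambda$ satisfies $c_N\le\mu(1)\le\varepsilon\le Ac_N$, and $u'$ is purely imaginary at its zeros. Also $\mu(r/\lambda)\le c_N(2r/\lambda)^N$. By Proposition 2.1(a), the failing proportion is at most a constant times $(r/\lambda)^{N-1}=|\beta|r^{N-1}/c_N$. ∎

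## 5. Conclusion

For non-singular analytic curves, an isolated intersection is asymptotically stable for the Schwarzian Douglas-Rachford algorithm exactly when it is transversal. Convergence from most nearby points needs no transversality. When there are no virtual intersections nearby, the failure probability is $O(r/R)$ with a constant depending only on the doubling ratio, and its exact order near a cluster of intersections is $Q(r)$.

Two limitations remain. When virtual intersections are present, our probability bound needs both orders of reflection, and the limit may be virtual. Also, the lower bounds count an orbit as failing once it leaves the working disc. As tangent circles show, such an orbit can return and converge if the reflections extend far enough. We do not know which other pairs of curves have this property.
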